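\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill\rule{2.3mm}{2.3mm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large\bf The Augmented Lagrangian Duality Gap of Mathematical Programs with Second-Order Cone Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Liang, Zhu, Zhang, Lin and Zhu recently proposed an augmented Lagrangian method (ALM) for mathematical programs with second-order cone complementarity constraints (SOCMPCCs). We ask how close their augmented Lagrangian comes to the optimal value when the penalty parameter $\rho$ is given and the multipliers are chosen optimally. For coercive problems with metrically regular constraints, suppose that a minimizer satisfies a linear independence condition and that an explicit number $\kappa\ge0$, computed from its multiplier, is positive. We prove that the duality gap is then at least of order $\rho^{-1/2}$. If the objective has growth order $\gamma\ge2$, the gap has exact order $\rho^{-\gamma/(3\gamma-2)}$. For a unique minimizer with quadratic growth, it is asymptotic to $\kappa/(2\sqrt{\omega\rho})$, where $\omega$ is an explicit growth constant. These results need neither second derivatives nor strict complementarity. Optimal multipliers exist although the minimizer has no KKT multiplier, and they give subproblems with two solutions at distance at least of order $\rho^{-1/4}$. Finally, no penalty schedule improves on the accuracy $\rho_k^{-1/2}$, and the classical ALM attains it when $\rho_k$ grows quadratically in $k$.

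\medskip
\noindent{\bf Keywords.}
Second-order cone complementarity constraints, augmented Lagrangian method, duality gap, K-stationary point, penalty parameter.

\section{Introduction}

A mathematical program with second-order cone complementarity constraints (SOCMPCC) requires two vectors $G(z)$ and $H(z)$ to be orthogonal and to lie in a product $\K$ of second-order cones. Such constraints appear when the optimality conditions of a second-order cone program are placed inside another optimization problem. Writing them as
\begin{equation}\label{conic}
G(z)\in\K,\qquad H(z)\in\K,\qquad \ip{G(z)}{H(z)}\le0
\end{equation}
gives a conic program, whose Karush--Kuhn--Tucker (KKT) points are called K-stationary. Ye and Zhou \cite{YZ} showed that a strongly stationary point need not be K-stationary once a cone has dimension at least three. This separates SOCMPCCs from programs with ordinary complementarity constraints (MPCCs). Ding, Sun and Ye \cite{DSY} developed the corresponding theory for the semidefinite cone.

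The augmented Lagrangian method (ALM) was analyzed for MPCCs by Izmailov et al.\ \cite{ISU} and Andreani et al.\ \cite{ASS}. Liang et al.\ \cite{Liang} applied it to \eqref{conic}, penalizing all three constraints. For semidefinite complementarity, Santos et al.\ \cite{Santos} studied approximate stationarity of ALM limits, and Hou et al.\ \cite{HPD} obtained M-stationarity by keeping the complementarity set in the subproblems. The latter authors also point out that the scalar orthogonality residual can be quadratic in the distance to that set. These convergence results concern limit points, and they do not say how much accuracy a given penalty parameter permits.

That question belongs to augmented Lagrangian duality. Rockafellar \cite{R74} showed under mild conditions that the duality gap tends to zero as the penalty parameter grows. He, and later Shapiro and Sun \cite{SS} for cone constraints, gave conditions for a saddle point at a finite penalty. A saddle point supplies a KKT multiplier, so these conditions fail at a minimizer that is not K-stationary. A quadratic augmenting term can also leave a gap at every finite penalty in integer programming \cite{FAS}. Square-root behaviour under perturbation is familiar for problems without multipliers \cite[Chapter 4]{BS} and for regularized MPCCs \cite{RW04}.

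We therefore ask: \emph{how large is the duality gap of the augmented Lagrangian of \cite{Liang} at a given penalty parameter $\rho$?} The absence of KKT multipliers does not decide even whether the gap is positive. For example, if the objective is coercive and only the last constraint in \eqref{conic} is dualized, the gap is zero, because its multiplier can be sent to infinity. We show that penalizing the cone constraints as well limits all useful multipliers to size $O(\sqrt\rho)$. To our knowledge, the resulting gap has not been estimated before.

Under the assumptions of Section 2, our contributions are the following.
\begin{itemize}
\item We determine the order of the gap. When the number $\kappa$ in \eqref{kappa} is positive, the order lies between $\rho^{-1/2}$ and $\rho^{-1/3}$, and the exponent is fixed by the growth of the objective. Every exponent in this range occurs.
\item Under quadratic growth, we find the exact leading constant and the asymptotic form of the optimal multipliers. We also show that optimal multipliers force the subproblem to have well-separated solutions.
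\item We prove that the ALM cannot be more accurate than $\rho_k^{-1/2}$, and that the schedule $\rho_k=\rho_0(k+1)^2$ attains this order. For $C^2$ data, a version of the lower bound covers local minimizers and arbitrary multipliers.
\end{itemize}

Section 2 contains the notation, the assumptions and two perturbation lemmas. The duality gap is analyzed in Section 3 and the ALM in Section 4. Section 5 gives examples, and Section 6 closes the paper.

\section{Preliminaries}

Norms are Euclidean, and $\nabla G$ is the transpose of the Jacobian $G'$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the penalty parameter, the multipliers or the iteration index. We write $s\asymp t$ if $ct\le s\le Ct$.

Let $\K=\K_1\times\cdots\times\K_J\subset\R^m$, where $\K_i=\{(x_1,\bar x)\in\R\times\R^{m_i-1}\mid x_1\ge\|\bar x\|\}$. The Jordan product $x\circ v=(\ip xv,\,x_1\bar v+v_1\bar x)$ is taken block by block. Put
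\[
\Omega:=\{(P,Q)\in\K\times\K\mid\ip PQ=0\},
\]
and recall that $P\circ Q=0$ on $\Omega$. We consider the SOCMPCC
\begin{equation}\label{P}
\min\ f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad (G(z),H(z))\in\Omega,
\end{equation}
with continuously differentiable data on $\R^n$, feasible set $\F$ and optimal value $f^*$. Set
\begin{align*}
\Psi&:=(g,h,G,H), & \mathcal D&:=\R^p_-\times\{0\}\times\Omega,\\
\Phi&:=(\Psi,\ip GH), & \mathcal C&:=\R^p_-\times\{0\}\times\K\times\K\times\R_-.
\end{align*}
Then $\F=\Psi^{-1}(\mathcal D)=\Phi^{-1}(\mathcal C)$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $f(z)\to\infty$ as $\|z\|\to\infty$.
\item[(A2)] The system $\Psi(z)\in\mathcal D$ is metrically regular at every $\bar z\in\F$. That is, for $(z,u)$ near $(\bar z,0)$,
\[
\dist(z,\Psi^{-1}(\mathcal D+u))\le C\dist(\Psi(z)-u,\mathcal D).
\]
\item[(A3)] The mapping $(G,H)$ takes at least two values on $\F$.
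\end{itemize}
Condition (A2) is equivalent to the usual requirement that no nonzero limiting normal to $\mathcal D$ at $\Psi(\bar z)$ lie in $\ker\nabla\Psi(\bar z)$; see \cite[Example 9.44]{RW}. We fix a global minimizer $z^*$ and write $W^*=(G^*,H^*):=(G(z^*),H(z^*))$.

Call a pair $(z,r)$ \emph{admissible} if $\Phi(z)-r\in\mathcal C$. For $\rho>0$ and $y=(\lambda,\mu,\Lambda,\Gamma,\eta)$, the augmented Lagrangian is
\begin{equation}\label{L}
\begin{aligned}
L_\rho(z,y)&:=f(z)+\tfrac\rho2\dist^2(\Phi(z)+y/\rho,\mathcal C)-\tfrac1{2\rho}\|y\|^2\\
&\phantom{:}=f(z)+\min\{\ip yr+\tfrac\rho2\|r\|^2\mid (z,r)\text{ admissible}\}.
\end{aligned}
\end{equation}
This is the function of \cite{Liang} minus $(\|\lambda\|^2+\|\mu\|^2+\eta^2)/(2\rho)$. The subtraction does not affect the subproblems, and it is needed for weak duality. The unique minimizer $r$ in \eqref{L} is called the \emph{residual}. With $y^+:=y+\rho r$, we have
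\begin{equation}\label{grad}
\nabla_yL_\rho=r,\qquad \nabla_zL_\rho=\nabla f(z)+\nabla\Phi(z)y^+,\qquad y^+\in N_{\mathcal C}(\Phi(z)-r).
\end{equation}

\begin{defi}
The dual function and the duality gap are
\[
d_\rho(y):=\min_zL_\rho(z,y),\qquad \Delta_\rho:=f^*-\sup_yd_\rho(y).
\]
\end{defi}

The function $d_\rho$ is finite and concave, and $\Delta_\rho$ is nonnegative and nonincreasing in $\rho$. Every minimizer $z$ of $L_\rho(\cdot,y)$ satisfies
\begin{equation}\label{level}
f(z)\le f^*+\|y\|^2/(2\rho).
\end{equation}
Hence these minimizers stay in a fixed compact set as long as $\|y\|=O(\sqrt\rho)$.

The degeneracy of \eqref{conic} is expressed by the vector
\[
a(z):=(0,0,-H(z),-G(z),1),
\]
which satisfies $\nabla\Phi(z)a(z)=0$. Put $a^*:=a(z^*)$ and $\delta(z):=\|a(z)-a^*\|$. If $y$ has last component $\eta$, then $v=y-\eta a(z)$ has last component zero, so $\ip v{a(z)}^2\le\|v\|^2(\|a(z)\|^2-1)$. Therefore
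\begin{equation}\label{angle}
\|y-\eta a(z)\|/\|a(z)\|\le\dist(y,\R a(z))\le\|y-\eta a(z)\|.
\end{equation}
For an admissible pair, we always write $r=(u,t)$ with $u=(u_g,u_h,u_G,u_H)$, and we put $P:=G(z)-u_G\in\K$ and $Q:=H(z)-u_H\in\K$. Expanding $\ip PQ$ gives
\begin{equation}\label{theta}
\theta:=\ip{a(z)}r+\ip{u_G}{u_H}=\ip PQ+t-\ip{G(z)}{H(z)}\ge\ip PQ\ge0.
\end{equation}

The first lemma describes the admissible pairs near the feasible set.

\begin{lema}\label{basic}
Let $B\subset\R^n$ be compact.
\begin{itemize}
\item[\rm(i)] Every admissible pair with $z\in B$ satisfies $\dist(z,\F)\le C(\sqrt\theta+\|r\|)$.
\item[\rm(ii)] If $\bar z\in\F\cap B$, $v\perp a(\bar z)$ and $\|v\|\le c$, then some admissible pair satisfies $\|z-\bar z\|\le C\|v\|$ and $\|r-v\|\le C\|v\|^2$.
\end{itemize}
\end{lema}
\begin{proof}
(i) The projections $\tilde P=\Pi_\K(P-Q)$ and $\tilde Q=\Pi_\K(Q-P)$ form a pair in $\Omega$, and $P-\tilde P=Q-\tilde Q$. Thus
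\[
\|P-\tilde P\|^2=\ip{P-\tilde P}{Q-\tilde Q}\le\ip PQ\le\theta,
\]
so $\dist(\Psi(z),\mathcal D)\le\|u\|+\sqrt{2\theta}$. By (A2) and compactness, $\dist(z,\F)\le C\dist(\Psi(z),\mathcal D)$ on $B$.

(ii) Write $v=(u,t_0)$. By (A2) and compactness, there is $z$ with $\Psi(z)-u\in\mathcal D$ and $\|z-\bar z\|\le C\|u\|$. Take $t=\ip{G(z)}{H(z)}$ and $r=(u,t)$. Then $\theta=0$, and hence
\[
t-t_0=\ip{a(\bar z)}r=\ip{a(\bar z)-a(z)}{(u,0)}-\ip{u_G}{u_H}=O(\|u\|^2).
\]
\end{proof}

Let $A:=\{j\mid g_j(z^*)=0\}$. As in \cite{Liang}, the blocks are divided into six index sets, where ``bd'' means a nonzero boundary point:
\[
\begin{array}{c|cccccc}
 &I_1&I_2&I_3&I_4&I_5&I_6\\\hline
G_i^*&0&\text{int}&\text{bd}&0&\text{bd}&0\\
H_i^*&\text{int}&0&\text{bd}&\text{bd}&0&0
\end{array}
\]
The next condition is the second-order cone version of the constraint qualification in \cite{DSY} and \cite[Proposition 2.7]{HPD}; see also \cite{YZ}.

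\begin{defi}
We say that {\rm LICQ} holds at $z^*$ if the system
\[
\nabla g_A(z^*)\lambda+\nabla h(z^*)\mu+\nabla G(z^*)\alpha+\nabla H(z^*)\beta=0,\qquad G^*\circ\alpha=H^*\circ\beta
\]
has only the zero solution.
\end{defi}

We use LICQ through a smooth family $T(\xi)$ of affine maps of $\R^{2m}$ with $T(0)=\mathrm{id}$. On a block in $I_1$, the map translates $Q_i$, and on a block in $I_2$ it translates $P_i$. On a block in $I_6$ it is the identity. On every other block it is
\[
(P_i,Q_i)\mapsto(e^{\sigma}UP_i,\,e^{\sigma'}UQ_i),\qquad U=\operatorname{diag}(1,e^{S}),\quad S^T=-S.
\]
The vector $\xi$ collects all these parameters. Near $W^*$ and for small $\xi$, the map $T(\xi)$ preserves $\K\times\K$ and $\Omega$. Moreover, for $(P,Q)\in\K\times\K$ near $W^*$, the inner product of the pair $T(\xi)(P,Q)$ has first and second derivatives in $\xi$ of size $O(\ip PQ)$. On $I_1$ this follows from $\|P_i\|\le C\ip{P_i}{Q_i}$, and $I_2$ is symmetric.

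Let $\mathcal T$ be the range of the derivative of $\xi\mapsto T(\xi)W^*$ at zero. For $i\in I_3\cup I_4\cup I_5$, write $G_i^*=s_i(1,w_i)$ and $H_i^*=s_i'(1,-w_i)$ with $\|w_i\|=1$. Let $\alpha_i^\perp$ and $\beta_i^\perp$ be the components of $\bar\alpha_i$ and $\bar\beta_i$ orthogonal to $w_i$. On such a block, both orthogonality to $\mathcal T$ and the equation $G_i^*\circ\alpha_i=H_i^*\circ\beta_i$ amount to
\begin{equation}\label{normal}
\ip{\alpha_i}{G_i^*}=\ip{\beta_i}{H_i^*}=0,\qquad s_i\alpha_i^\perp=s_i'\beta_i^\perp.
\end{equation}
The other blocks are immediate, so $\mathcal T^\perp=\{(\alpha,\beta)\mid G^*\circ\alpha=H^*\circ\beta\}$. Thus LICQ says that
\[
\Theta(z,\xi):=\big(g_A(z),\,h(z),\,T(\xi)^{-1}(G(z),H(z))\big)
\]
has a surjective derivative at $(z^*,0)$. This point minimizes $f$ locally subject to $\Theta=(0,0,W^*)$. Under LICQ, there is therefore a unique $(\lambda^*,\mu^*,\alpha,\beta)$ with
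\begin{equation}\label{mult}
\nabla f+\nabla g_A\lambda^*+\nabla h\,\mu^*+\nabla G\,\alpha+\nabla H\,\beta=0\ \text{ at }z^*,\qquad G^*\circ\alpha=H^*\circ\beta.
\end{equation}
From now on $(\alpha,\beta)$ denotes this multiplier. Using \eqref{normal}, we define
\begin{equation}\label{kappa}
\kappa:=\sum_{i\in I_3}\kappa_i,\qquad \kappa_i:=\ip{\alpha_i}{\beta_i}=\frac{s_i}{s_i'}\|\alpha_i^\perp\|^2\ge0.
\end{equation}

\begin{remark}\label{rem}\rm
At a K-stationary point we have $G^*\circ\alpha=0$, and hence $\kappa=0$. If some block in $I_3$ has dimension at least three, then $\kappa$ vanishes only on a proper subspace of $\mathcal T^\perp$. In this sense $\kappa>0$ is the typical case. Note also that every regular normal to $\Omega$ at $(P,Q)$, and hence every limiting normal, satisfies the Jordan product equation at that pair. Consequently, LICQ at all feasible points implies (A2).
\end{remark}

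The second lemma shows that $\kappa$ measures the gain from relaxing orthogonality.

\begin{lema}\label{sens}
Suppose that LICQ holds at $z^*$.
\begin{itemize}
\item[\rm(i)] As $t\downarrow0$, uniformly in $\rho$ and in $y=(\lambda,\mu,\Lambda,\Gamma,\eta)$,
\begin{equation}\label{curve}
d_\rho(y)\le f^*-\sqrt{2\kappa t}+o(\sqrt t)+\eta t+\tfrac\rho2t^2.
\end{equation}
\item[\rm(ii)] For each $\varepsilon>0$ there is $C$ such that, for every admissible pair close enough to $(z^*,0)$, some $\bar z\in\F$ satisfies
\[
\|z-\bar z\|\le C(\sqrt\theta+\|r\|),\qquad f(\bar z)\le f(z)+(\sqrt{2\kappa}+\varepsilon)\sqrt\theta+C\|r\|.
\]
\end{itemize}
\end{lema}
\begin{proof}
Let $(z,\zeta,W)$ be near $(z^*,0,W^*)$ and put $E:=\|\Theta(z,0)-(\zeta,0,W)\|$. The Lyusternik--Graves theorem gives $(\bar z,\xi)$ with $\Theta(\bar z,\xi)=(\zeta,0,W)$ and $\|\bar z-z\|+\|\xi\|\le CE$. Since $(\alpha,\beta)\perp\mathcal T$, we have $\ip{(\alpha,\beta)}{T(\xi)W-W}=o(E)$ as $(z,\zeta,W)\to(z^*,0,W^*)$. Hence \eqref{mult} yields
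\begin{equation}\label{lift}
f(\bar z)-f(z)=\ip{\lambda^*}{g_A(z)-\zeta}+\ip{\mu^*}{h(z)}+\ip{(\alpha,\beta)}{(G(z),H(z))-W}+o(E).
\end{equation}
The point $\bar z$ is feasible if $\zeta\le0$ and $W\in\Omega$. Taking $z=z^*$ and $\zeta=0$, and moving one block of $W^*$ inside $\Omega$, we obtain
\begin{equation}\label{sign}
\ip{\alpha_i}v\le0\quad(v\in\K_i,\ v\perp H_i^*),\qquad \ip{\beta_i}v\le0\quad(v\in\K_i,\ v\perp G_i^*).
\end{equation}

(i) If $\kappa=0$, use the admissible pair $(z^*,(0,t))$. Otherwise, take $z=z^*$ and $\zeta=0$. Form $W$ from $W^*$ by replacing $G_i^*$, for $i\in I_3$, with $s_i(1,w_i(\tau))$. Here $w_i(\tau)$ is a curve of unit vectors through $w_i$ with initial velocity $\alpha_i^\perp/s_i'$. The resulting point $\bar z$ satisfies every constraint except orthogonality, and
\[
f(\bar z)=f^*-\kappa\tau+o(\tau),\qquad \ip{G(\bar z)}{H(\bar z)}=\tfrac12\kappa\tau^2+o(\tau^2).
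\]
Thus $(\bar z,(0,t))$ is admissible for some $\tau=(1-o(1))\sqrt{2t/\kappa}$, and \eqref{L} gives \eqref{curve}.

(ii) Put $\theta_i=\ip{P_i}{Q_i}$, and put $\kappa_i=0$ for $i\notin I_3$. It suffices to find $(\tilde P,\tilde Q)\in\Omega$ whose $i$th block is within $C\sqrt{\theta_i}$ of $(P_i,Q_i)$ and satisfies
\begin{equation}\label{block}
\ip{\alpha_i}{P_i-\tilde P_i}+\ip{\beta_i}{Q_i-\tilde Q_i}\le(\sqrt{2\kappa_i}+\varepsilon)\sqrt{\theta_i}.
\end{equation}
Indeed, we can then apply \eqref{lift} with $W=(\tilde P,\tilde Q)$ and $\zeta=(g(z)-u_g)_A$, sum \eqref{block} by the Cauchy--Schwarz inequality, and rescale $\varepsilon$.

For $i\in I_1$, take $(\tilde P_i,\tilde Q_i)=(0,Q_i)$ and use $\|P_i\|=O(\theta_i)$. The case $I_2$ is symmetric. For $i\in I_6$ with $m_i=1$, subtract $\min\{P_i,Q_i\}$ from both numbers and use \eqref{sign}.

In the remaining cases, we may assume by symmetry that the first component of $Q_i$ is at least that of $P_i$. Near $W^*$ this excludes $I_5$. If $Q_i=0$, there is nothing to prove. Otherwise, for a unit vector $w$, write
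\[
Q_i=q_1(1,-w)+q_2(1,w),\qquad P_i=p_1(1,w)+p_2(1,-w)+(0,e),
\]
with $q_1\ge q_2\ge0$ and $e\perp w$. Then $0\le p_1,p_2\le2q_1$, $\|e\|^2\le4p_1p_2$ and $\theta_i=2(p_2q_1+p_1q_2)$. It follows that
\[
p_2^2\le\theta_i,\qquad \|e\|^2\le2(p_1/q_1)\theta_i\le4\theta_i.
\]

For $i\in I_3$, take $\tilde P_i=p_1(1,w)$ and $\tilde Q_i=q_1(1,-w)$. Here $(p_1,q_1,w)\to(s_i,s_i',w_i)$ and $p_2,q_2=O(\theta_i)$. The left side of \eqref{block} is therefore at most $(\|\alpha_i^\perp\|\sqrt{2s_i/s_i'}+o(1))\sqrt{\theta_i}$, as required.

For $i\in I_4\cup I_6$, fix $M\ge1$ and take
\[
\tilde P_i=(p_1-M\sqrt{\theta_i})_+(1,w),\qquad \tilde Q_i=q_1(1,-w)+(q_2-M\sqrt{\theta_i})_+(1,w).
\]
These vectors are orthogonal because $p_1q_2\le\theta_i$. If $i\in I_4$, then $w\to w_i$, $p_2=O(\theta_i)$ and $\|e\|=o(\sqrt{\theta_i})$. Hence \eqref{block} follows from \eqref{sign} with $v=(1,w_i)$. If $i\in I_6$, then $\alpha_i,\beta_i\in-\K_i$, while both $Q_i-\tilde Q_i$ and $P_i-\tilde P_i+M^{-1}\sqrt{\theta_i}(1,-w)$ lie in $\K_i$. The left side of \eqref{block} is then at most $\sqrt2\|\alpha_i\|\sqrt{\theta_i}/M$, and we choose $M$ large.
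\end{proof}

\section{Duality gap of the augmented Lagrangian}

\subsection{Order of the gap}

Lemma \ref{upper} shows that a good multiplier must be close to the line $\R a(\bar z)$ for every feasible $\bar z$. Since these lines differ, the multiplier cannot be large.

\begin{lema}\label{upper}
Let $Y_\rho:=\{y\mid d_\rho(y)\ge\min_{\R^n}f\}$. For all large $\rho$, every $y\in Y_\rho$ satisfies $\|y\|\le C\sqrt\rho$, and $d_\rho$ attains its maximum. For each compact set $B$,
\begin{equation}\label{test}
d_\rho(y)\le f(\bar z)-\frac{\dist^2(y,\R a(\bar z))}{2\rho}+\frac C{\sqrt\rho}\qquad(y\in Y_\rho,\ \bar z\in\F\cap B).
\end{equation}
\end{lema}
\begin{proof}
Let $\|y\|\le c\rho$ with $c$ small, and let $b$ be the component of $y$ orthogonal to $a(\bar z)$. Apply Lemma \ref{basic}(ii) with $v=-b/\rho$ and insert the resulting pair into \eqref{L}. This gives
\begin{equation}\label{test0}
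d_\rho(y)\le f(\bar z)+C\frac{\|b\|}\rho-\frac{\|b\|^2}{2\rho}\Big(1-C\frac{\|y\|}\rho\Big).
\end{equation}
If $y\in Y_\rho$, it follows that $\|b\|\le C\sqrt\rho$. By (A3), this applies to two distinct lines $\R a(\bar z)$, so $\|y\|\le C\sqrt\rho$.

Thus $Y_\rho$ has no point with $C\sqrt\rho<\|y\|\le c\rho$. Since $Y_\rho$ is convex and contains zero, the bound holds on all of $Y_\rho$ for large $\rho$. In particular, $Y_\rho$ is compact and the maximum is attained. Finally, \eqref{test0} now implies \eqref{test}.
\end{proof}

Lemma \ref{lower} gives an opposite estimate for multipliers on the line $\R a^*$.

\begin{lema}\label{lower}
Let $B$ be compact, let $\rho$ be large, and let $1\le\eta\le\sqrt\rho$. If $(z,r)$ is admissible, $z\in B$, and $\bar z$ is a feasible point nearest to $z$, then
\begin{equation}\label{star}
f(z)+\eta\ip{a^*}r+\frac\rho2\|r\|^2\ge f(\bar z)-\frac{2\eta^2}\rho\delta(\bar z)^2+\frac\eta2\theta+\frac\rho4\|r\|^2-\frac C\eta.
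\end{equation}
\end{lema}
\begin{proof}
We have $\|z-\bar z\|\le C(\sqrt\theta+\|r\|)$ by Lemma \ref{basic}(i). Hence $f(z)\ge f(\bar z)-C(\sqrt\theta+\|r\|)$, and \eqref{theta} gives
\begin{equation}\label{abar}
\ip{a(\bar z)}r\ge\theta-C(\sqrt\theta+\|r\|)\|r\|.
\end{equation}
Moreover, $\ip{a^*}r\ge\ip{a(\bar z)}r-\delta(\bar z)\|r\|$. Young's inequality yields
\begin{gather*}
\eta\delta(\bar z)\|r\|\le2\eta^2\delta(\bar z)^2/\rho+\rho\|r\|^2/8,\\
C(1+\eta\|r\|)(\sqrt\theta+\|r\|)\le\eta\theta/2+C'\eta\|r\|^2+C'/\eta.
\end{gather*}
Since $C'\eta\le\rho/8$ for large $\rho$, we obtain \eqref{star}.
\end{proof}

We measure the growth of the objective by
\[
R(\varepsilon):=\max\{\delta(z)\mid z\in\F,\ f(z)\le f^*+\varepsilon\}.
\]
Growth of order $\gamma$ means that $R(\varepsilon)\asymp\varepsilon^{1/\gamma}$ as $\varepsilon\downarrow0$. Theorem \ref{order} converts this order into the order of the gap.

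\begin{thm}\label{order}
Let $0\le\nu\le1/2$. The following statements hold for large $\rho$.
\begin{itemize}
\item[\rm(i)] If $R(\varepsilon)\le C\varepsilon^\nu$ for small $\varepsilon>0$, then $\Delta_\rho\le C\rho^{-1/(3-2\nu)}$.
\item[\rm(ii)] If LICQ holds at $z^*$ and $\kappa>0$, then $\Delta_\rho\ge c\rho^{-1/2}$.
\item[\rm(iii)] If, in addition to the assumptions of {\rm(ii)}, $R(\varepsilon)\ge c\varepsilon^\nu$ for small $\varepsilon>0$, then $\Delta_\rho\ge c\rho^{-1/(3-2\nu)}$.
\end{itemize}
In particular, under the assumptions of {\rm(ii)}, growth of order $\gamma\ge2$ gives $\Delta_\rho\asymp\rho^{-\gamma/(3\gamma-2)}$.
\end{thm}
\begin{proof}
(i) Put $D=\rho^{-1/(3-2\nu)}$ and $\eta=c_0/D$ with $0<c_0\le1$, so that $1\le\eta\le\sqrt\rho$ for large $\rho$. By \eqref{level}, we may apply \eqref{star} to a pair attaining $d_\rho(\eta a^*)$. With $\varepsilon=f(\bar z)-f^*$, which stays bounded,
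\[
2\eta^2\delta(\bar z)^2/\rho\le Cc_0^2D^{1-2\nu}\varepsilon^{2\nu}\le Cc_0^2(D+\varepsilon).
\]
Fixing $c_0$ with $Cc_0^2\le1$ gives $d_\rho(\eta a^*)\ge f^*-CD$. The case $\nu=0$ always applies, so $\Delta_\rho\to0$.

(ii) Let $y$ maximize $d_\rho$. Its last component satisfies $|\eta|\le C\sqrt\rho$ by Lemma \ref{upper}. For fixed $s>0$, inequality \eqref{curve} with $t=s^2/\rho$ gives
\begin{equation}\label{low}
\sqrt\rho\,\Delta_\rho\ge\sqrt{2\kappa}\,s-\frac\eta{\sqrt\rho}s^2-o(1).
\end{equation}
A sufficiently small $s$ proves (ii).

(iii) Keep the same $y$, and write $\Delta=\Delta_\rho$. Choose $\bar z\in\F$ with $f(\bar z)\le f^*+\Delta$ and $\delta(\bar z)\ge c\Delta^\nu$. By \eqref{test} and (ii), the distances from $y$ to $\R a^*$ and to $\R a(\bar z)$ are at most $C\sqrt{\rho\Delta}$. By \eqref{angle}, it follows that $|\eta|\delta(\bar z)\le C\sqrt{\rho\Delta}$.

Now use \eqref{curve} with $\sqrt{2\kappa t}=3\Delta$. We obtain $\Delta\le C(|\eta|\Delta^2+\rho\Delta^4)$, and therefore
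\[
1\le C\big(\sqrt{\rho\Delta^{3-2\nu}}+\rho\Delta^{3-2\nu}\big).
\]
Thus $\rho\Delta^{3-2\nu}\ge c$.
\end{proof}

\begin{remark}\rm
The case $\nu=0$ of (i) is the standard penalty estimate that comes from a square-root error bound. Parts (ii) and (iii) show how much the multipliers can add to it. If two minimizers have different values of $(G,H)$, the exponent does not improve at all. Even at a sharp minimizer, it never exceeds $1/2$.
\end{remark}

\subsection{Exact constant and optimal multipliers}

Define the growth constant
\begin{equation}\label{omega}
\omega:=\inf\Big\{\frac{2(f(z)-f^*)}{\dist^2(a^*,\R a(z))}\ \Big|\ z\in\F,\ a(z)\ne a^*\Big\}.
\end{equation}
It is finite by (A3). The denominator is at most $\|a^*\|^2$, and by \eqref{angle} it is comparable to $\delta(z)^2$ on bounded sets. Hence $\omega>0$ if and only if $R(\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\downarrow0$. This holds, for instance, when $z^*$ is the unique minimizer and $f(z)\ge f^*+c\|z-z^*\|^2$ for feasible $z$ near $z^*$.

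Theorem \ref{exact} is the main result of this section.

\begin{thm}\label{exact}
Suppose that $z^*$ is the unique minimizer of \eqref{P}, that LICQ holds at $z^*$, and that $\omega>0$. Then
\[
\lim_{\rho\to\infty}\sqrt\rho\,\Delta_\rho=\frac{\kappa}{2\sqrt\omega}.
\]
If $\kappa>0$, then any maximizers $y_\rho$ of $d_\rho$ satisfy $y_\rho/\sqrt\rho\to\sqrt\omega\,(0,0,-H^*,-G^*,1)$.
\end{thm}
\begin{proof}
For $\bar z\in\F$, decompose
\begin{equation}\label{dec}
a^*=\sigma a(\bar z)+b,\qquad b\perp a(\bar z).
\end{equation}
Self-duality of $\K$ gives $\ip{a^*}{a(\bar z)}\ge1$, so $\sigma>0$. By \eqref{omega}, we have $\omega\|b\|^2/2\le f(\bar z)-f^*$.

Fix $\omega'\in(0,\omega)$, put $\eta=\sqrt{\omega'\rho}$, and let $(z,r)$ attain $d_\rho(\eta a^*)$. We first show that $z\to z^*$ as $\rho\to\infty$. Since $d_\rho\le f^*$, the pairs $(z,\sqrt\rho\,r)$ are bounded. Let $(\bar z,v)$ be a limit point. Then $\bar z\in\F$, and $\ip{a(\bar z)}v\ge0$ by \eqref{theta}. Using \eqref{dec}, we get
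\[
f^*\ge f(\bar z)+\sqrt{\omega'}\ip{a^*}v+\tfrac12\|v\|^2\ge f(\bar z)-\tfrac{\omega'}2\|b\|^2\ge f^*+(1-\omega'/\omega)(f(\bar z)-f^*).
\]
Hence $\bar z=z^*$.

Now fix $\varepsilon\in(0,1/2)$ and let $\bar z$ be the point given by Lemma \ref{sens}(ii). Then $\bar z\to z^*$, so $\sigma\to1$ in \eqref{dec}. Inequality \eqref{abar} holds for this $\bar z$ as well. For large $\rho$, it follows that
\begin{align*}
d_\rho(\eta a^*)\ge{}&f(\bar z)-(\sqrt{2\kappa}+\varepsilon)\sqrt\theta+(1-\varepsilon)\eta\theta-\eta\|b\|\|r\|\\
&-C\|r\|-C\eta(\sqrt\theta+\|r\|)\|r\|+\tfrac\rho2\|r\|^2.
\end{align*}
We estimate the two mixed terms by
\[
\eta\|b\|\|r\|\le f(\bar z)-f^*+\frac{\omega'}{\omega}\frac\rho2\|r\|^2,\qquad C\eta\sqrt\theta\|r\|\le\varepsilon\eta\theta+C'\eta\|r\|^2.
\]
Since $\omega'<\omega$ and $\eta=o(\rho)$, the remaining terms in $\|r\|$ sum to at least $-O(1/\rho)$. Minimizing over $\theta\ge0$ gives
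\[
\Delta_\rho\le\frac{(\sqrt{2\kappa}+\varepsilon)^2}{4(1-2\varepsilon)\sqrt{\omega'\rho}}+O(1/\rho).
\]
As $\varepsilon$ and $\omega'$ are arbitrary, $\limsup\sqrt\rho\,\Delta_\rho\le\kappa/(2\sqrt\omega)$. This settles the case $\kappa=0$.

Let $\kappa>0$. By Lemma \ref{upper}, the vectors $y_\rho/\sqrt\rho$ are bounded. Let $\hat y$ be a limit point. Passing to the limit in \eqref{test} gives
\[
\dist^2(\hat y,\R a(\bar z))\le2(f(\bar z)-f^*)\qquad\text{for all }\bar z\in\F.
\]
The choice $\bar z=z^*$ shows that $\hat y=\hat\eta a^*$, and the other choices show that $\hat\eta^2\le\omega$. Along the same subsequence, \eqref{low} with $s=\sqrt{\kappa/(2\omega)}$ yields
\[
\liminf\sqrt\rho\,\Delta_\rho\ge\frac\kappa{\sqrt\omega}-\frac{\hat\eta\kappa}{2\omega}\ge\frac\kappa{2\sqrt\omega}.
\]
Comparison with the upper bound forces $\hat\eta=\sqrt\omega$ and proves both assertions.
\end{proof}

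Theorem \ref{split} shows that an optimal multiplier does not single out one approximate solution.

\begin{thm}\label{split}
Suppose that LICQ holds at $z^*$ and $\kappa>0$. For all large $\rho$ and every maximizer $y$ of $d_\rho$, the function $L_\rho(\cdot,y)$ has two global minimizers at distance at least $c\rho^{-1/4}$.
\end{thm}
\begin{proof}
By Lemma \ref{upper} and \eqref{level}, the minimizers lie in a fixed compact set. Let $D$ be the diameter of the set of minimizers. By Danskin's theorem and \eqref{grad}, there are finitely many minimizers $z_j$, with residuals $r_j$, and convex weights $\pi_j$ such that $\sum\pi_jr_j=0$. With $s^2:=\sum\pi_j\|r_j\|^2$, we obtain
\[
f^*-\Delta_\rho=\sum\pi_jf(z_j)+\tfrac\rho2s^2.
\]
Let $\theta_j$ be the number \eqref{theta} for $(z_j,r_j)$. Since $\sum\pi_j\ip{a(z_1)}{r_j}=0$, we have $\sum\pi_j\theta_j\le CDs+s^2$. Lemma \ref{basic}(i) gives $f(z_j)\ge f^*-C(\sqrt{\theta_j}+\|r_j\|)$. Hence
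\[
\Delta_\rho\le C\sqrt{Ds}+Cs-\tfrac\rho2s^2\le C(D^2/\rho)^{1/3}+C/\rho.
\]
The assertion now follows from Theorem \ref{order}(ii).
\end{proof}

\section{Accuracy of the ALM for SOCMPCC}

In this section we assume that LICQ holds at $z^*$ and that $\kappa>0$.

\subsection{Algorithm framework and an accuracy barrier}

\noindent{\bf Algorithm 1.} Choose $\bar y^0$ and $\rho_0\ge1$. For $k=0,1,\dots$, perform the following steps.
\begin{description}
\item[Step 1.] Find a global minimizer $z^k$ of $L_{\rho_k}(\cdot,\bar y^k)$, with residual $r^k$.
\item[Step 2.] Set $y^{k+1}=\bar y^k+\rho_kr^k$.
\item[Step 3.] Choose $\rho_{k+1}\ge\rho_k$, and choose $\bar y^{k+1}$ with $\|\bar y^{k+1}\|\le\|y^{k+1}\|$.
\end{description}

The classical method takes $\bar y^{k+1}=y^{k+1}$. Step 3 also permits projection onto any closed convex set containing zero. It thus covers such safeguards whether they are fixed, as in \cite{BM,Liang}, or vary with $k$, as in \cite{BDM}.

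We need one estimate for the updated multiplier.

\begin{lema}\label{update}
Let $z$ be a stationary point of $L_\rho(\cdot,y)$ with residual $r$, and write $y^+=(\lambda,\mu,\Lambda,\Gamma,\eta)$. As $(z,r)\to(z^*,0)$, uniformly in $\rho$ and $y$,
\[
\|y^+-\eta a(z)\|\le C(1+\eta\|r\|),\qquad \|\eta\,P\circ Q-G^*\circ\alpha\|\le C\eta\|r\|+o(1).
\]
\end{lema}
\begin{proof}
By \eqref{grad}, we have $\eta\ge0$, $\lambda_j=0$ for $j\notin A$, and $P\circ\Lambda=Q\circ\Gamma=0$. Put $\tilde\alpha=\Lambda+\eta Q$ and $\tilde\beta=\Gamma+\eta P$. Then $P\circ\tilde\alpha=\eta\,P\circ Q=Q\circ\tilde\beta$, and at $z$,
\[
\nabla f+\nabla g_A\lambda_A+\nabla h\,\mu+\nabla G\,\tilde\alpha+\nabla H\,\tilde\beta=O(\eta\|r\|).
\]
These equations perturb the linear system \eqref{mult}, whose matrix is injective by LICQ. Thus $(\lambda_A,\mu,\tilde\alpha,\tilde\beta)$ is within $C\eta\|r\|+o(1)$ of $(\lambda^*,\mu^*,\alpha,\beta)$. Both estimates follow, because $y^+-\eta a(z)=(\lambda,\mu,\tilde\alpha+\eta u_H,\tilde\beta+\eta u_G,0)$.
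\end{proof}

Theorem \ref{barrier} gives the barrier, first for Algorithm 1 and then for local minimizers with arbitrary multipliers.

\begin{thm}\label{barrier}
\begin{itemize}
\item[\rm(i)] Every run of Algorithm 1 satisfies $\limsup_k(f^*-f(z^k))/\Delta_{\rho_k}\ge1$. In particular, $\dist(z^k,\F)\ge c\rho_k^{-1/2}$ for infinitely many $k$.
\item[\rm(ii)] Suppose that the data are $C^2$ and that some $d$ satisfies $g_A'(z^*)d=0$, $h'(z^*)d=0$ and $0\ne(G'(z^*)d,H'(z^*)d)\in\mathcal T$. Then $z^*$ has a neighborhood in which, for all $\rho\ge1$ and all $y$, every local minimizer $z$ of $L_\rho(\cdot,y)$ and its residual satisfy
\[
\dist(z,\F)+\|r\|\ge c\rho^{-1/2}.
\]
\end{itemize}
\end{thm}
\begin{proof}
(i) By \eqref{L} and Step 2,
\[
f(z^k)+\frac{\|y^{k+1}\|^2-\|\bar y^k\|^2}{2\rho_k}=d_{\rho_k}(\bar y^k)\le f^*-\Delta_{\rho_k}.
\]
By Step 3, all partial sums of $\sum_k\rho_k(f^*-f(z^k)-\Delta_{\rho_k})$ are at least $-\|\bar y^0\|^2/2$. Theorem \ref{order}(ii) and monotonicity give $\Delta_\rho\ge c\rho^{-1/2}$ for all $\rho\ge1$. Hence $\sum_k\rho_k\Delta_{\rho_k}=\infty$, which proves the first assertion. The second follows because $\{f\le f^*\}$ is compact and $f$ is locally Lipschitz.

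(ii) Otherwise there are sequences, whose index we omit, with $z\to z^*$ and $\sqrt\rho\,(\dist(z,\F)+\|r\|)\to0$. Then $\sqrt\rho\,P\circ Q\to0$. Let $\eta$ be the last component of $y^+$. If $\eta/\sqrt\rho$ were bounded along a subsequence, Lemma \ref{update} would give $G^*\circ\alpha=0$, contrary to $\kappa>0$. Thus $\eta/\sqrt\rho\to\infty$.

Write $(d_G,d_H)=(G'(z^*)d,H'(z^*)d)$. This vector is the derivative of $T(\xi)W^*$ in some direction $\xi_0$. Put $\sigma=\varepsilon/\sqrt\rho$ for a small fixed $\varepsilon>0$. There are $C^2$ curves $z(\tau)$ and $\xi(\tau)$, starting at $(z,0)$, along which $g_A$ and $h$ are constant and
\begin{equation}\label{path}
(G,H)(z(\tau))=T(\xi(\tau))(P,Q)+(u_G,u_H)-\tau\sigma(d_H,d_G).
\end{equation}
To obtain them, apply the implicit function theorem to a correction of $(z+\tau d,\tau\xi_0)$ in the range of a fixed right inverse of $\Theta'(z^*,0)$. Their initial velocity is $(d,\xi_0)+o(1)+O(\sigma)$, and their second derivatives at zero are uniformly bounded. Define
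\[
t(\tau)=t+\ip GH(z(\tau))-\ip GH(z),\qquad r(\tau)=\big(u-\tau\sigma(0,0,d_H,d_G),\,t(\tau)\big).
\]
The pair $(z(\tau),r(\tau))$ is admissible for small $|\tau|$. Hence
\[
\varphi(\tau):=f(z(\tau))+\ip y{r(\tau)}+\tfrac\rho2\|r(\tau)\|^2
\]
has a local minimum at zero.

The first two derivatives of the inner product of $T(\xi(\tau))(P,Q)$ are $O(\theta)=O(\|r\|)$. Expanding the inner product of the pair \eqref{path} therefore gives
\[
|t'(0)|\le C(\|r\|+\sigma),\qquad t''(0)\le C\|r\|-c\sigma+C\sigma^2.
\]
Consequently,
\[
0\le\varphi''(0)\le C+\eta\,t''(0)+\rho\|r'(0)\|^2\le C+\frac\eta{\sqrt\rho}\big(o(1)-c\varepsilon+C\varepsilon^2\big).
\]
For small $\varepsilon$, the right side tends to $-\infty$, which is a contradiction.
\end{proof}

\subsection{Convergence with an optimal penalty schedule}

Put $S_k:=\rho_0+\cdots+\rho_k$. Theorem \ref{attain} shows that the classical method reaches the barrier.

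\begin{thm}\label{attain}
Suppose that $z^*$ is the unique minimizer and $\omega>0$. There is $\varepsilon_0>0$ with the following property. If Algorithm 1 is run with $\bar y^0=0$, with $\bar y^{k+1}=y^{k+1}$, and with $S_k^2\le\varepsilon_0\rho_k^3$ for all $k$, then
\[
f^*-f(z^k)\ \asymp\ \dist(z^k,\F)+\|r^k\|\ \asymp\ S_k^{-1/3}.
\]
In particular, if $\rho_k=\rho_0(k+1)^2$ and $\rho_0\ge1/\varepsilon_0$, then both errors are $\asymp\rho_0^{1/6}\rho_k^{-1/2}$.
\end{thm}
\begin{proof}
We first analyze one iteration. Write $y=\sigma a^*+b$ and $y^+=\sigma^+a^*+b^+$ with $b,b^+\perp a^*$. Put
\[
N:=\max\{\sigma,\rho^{1/3}\},\qquad \varepsilon:=N^2/\rho.
\]
We claim that there are $C_1$ and $\varepsilon_1>0$ such that the conditions
\begin{equation}\label{hyp}
\sigma\ge0,\qquad \|b\|^2\le C_1N,\qquad \varepsilon\le\varepsilon_1
\end{equation}
imply
\begin{equation}\label{step}
\|b^+\|^2\le C_1N,\qquad \sigma^+-\sigma\asymp\rho/N^2,\qquad f^*-f(z)\asymp\dist(z,\F)+\|r\|\asymp1/N.
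\end{equation}
We will choose $\varepsilon_1\le1/C_1$, so that $\|b\|^2\le\rho/N\le N^2$. Until $C_1$ is fixed, we use only this weaker bound, and the constants do not depend on $C_1$. Note that $N\ge\rho^{1/3}\ge1/\varepsilon$ is large.

Since $\|y\|\le CN\le C\sqrt\rho$, the minimizer $z$ lies in a fixed compact set. If $N>\sigma$, then $N^2=\rho/N$. In either case, $\|y-Na^*\|^2\le C\rho/N$, and hence
\[
\ip{y-Na^*}r\ge-\rho\|r\|^2/8-C/N.
\]
Apply \eqref{star} with $\eta=N$, using $d_\rho(y)\le f^*$ and $\delta(\bar z)^2\le C(f(\bar z)-f^*)$. For small $\varepsilon_1$, we get
\[
f(\bar z)-f^*+N\theta+\rho\|r\|^2\le C/N.
\]
By Lemma \ref{basic}(i), it follows that
\begin{equation}\label{est}
\theta\le\frac C{N^2},\quad \|r\|\le\frac C{\sqrt{\rho N}},\quad |f(z)-f^*|+\dist(z,\F)\le\frac CN,\quad \delta(z)\le\frac C{\sqrt N}.
\end{equation}
Uniqueness of the minimizer implies that $z$ is close to $z^*$. Also $\|y^+\|\le\|y\|+\rho\|r\|\le CN$. Lemma \ref{update} thus gives
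\[
\|b^+\|\le C(1+N\|r\|+N\delta(z))\le C\sqrt N.
\]
This fixes $C_1$ and proves the first part of \eqref{step}.

Next, \eqref{theta}, \eqref{hyp} and \eqref{est} imply
\begin{equation}\label{small}
|\ip{a^*}r-\theta|\le\delta(z)\|r\|+\|r\|^2\le C\sqrt\varepsilon/N^2,\qquad (1+\|b\|)\|r\|\le C\sqrt\varepsilon/N.
\end{equation}
Use \eqref{curve} with $t=c_0^2/N^2$ and a small fixed $c_0$. Since $\|y\|\le CN$ and $\rho\le N^3$, it gives $d_\rho(y)\le f^*-c/N$. Therefore
\[
f(z)\le d_\rho(y)-\sigma\ip{a^*}r-\ip br\le f^*-(c-C\sqrt\varepsilon)/N.
\]
After decreasing $\varepsilon_1$, we obtain
\[
c/N\le f^*-f(z)\le C\dist(z,\F)\le C(\sqrt\theta+\|r\|).
\]
Together with \eqref{est} and \eqref{small}, this proves the last part of \eqref{step} and shows that $\ip{a^*}r\asymp\theta\asymp N^{-2}$. Since $\sigma^+-\sigma=\rho\ip{a^*}r/\|a^*\|^2$, the claim is proved.

We now argue by induction. Conditions \eqref{hyp} hold at $k=0$ when $\varepsilon_0$ is small. Suppose that they hold up to iteration $k$. For $j\le k$, relation \eqref{step} gives $\sigma_{j+1}\asymp N_j$, whether $N_j=\sigma_j$ or $N_j=\rho_j^{1/3}$. Hence
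\[
\sigma_{j+1}^3-\sigma_j^3\asymp(\sigma_{j+1}-\sigma_j)\sigma_{j+1}^2\asymp\rho_j.
\]
Summation gives $\sigma_{k+1}^3\asymp S_k$, and so $N_{k+1}^3\asymp S_{k+1}$. Thus $N_{k+1}^2/\rho_{k+1}\le C\varepsilon_0^{1/3}\le\varepsilon_1$ for small $\varepsilon_0$. Moreover, $\sigma_{k+1}\ge0$ and $\|b^{k+1}\|^2\le C_1N_k\le C_1N_{k+1}$. This completes the induction, and \eqref{step} gives the error estimates.

For the quadratic schedule, use $\rho_0(k+1)^3/3\le S_k\le\rho_0(k+1)^3$.
\end{proof}

\begin{remark}\rm
The quadratic schedule reaches accuracy $\varepsilon$ with a penalty parameter of order $\varepsilon^{-2}$, which matches Theorem \ref{barrier}. A geometric schedule with large $\rho_0$ has $S_k\asymp\rho_k$ and needs a penalty of order $\varepsilon^{-3}$. The smaller penalty has a cost: it takes on the order of $1/\varepsilon$ outer iterations instead of $\log(1/\varepsilon)$.
\end{remark}

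\section{Examples}

Let $z=(x,v)\in\R^2\times\R^2$, let $\K$ be the three-dimensional second-order cone, and take
\[
G(z)=(1,x),\qquad H(z)=(1,v),
\]
with no other constraints. Then $\F=\{(x,-x)\mid\|x\|=1\}$. By \eqref{normal}, LICQ holds at every feasible point, so (A2) holds by Remark \ref{rem}. Condition (A3) is clear. In both examples, $z^*=((1,0),(-1,0))$.

\begin{ex}\label{ex1}\rm
For $\gamma\ge2$, let
\[
f(z)=\tfrac14\|x+v-(0,2)\|^2+\tfrac14\|x-v-(2,0)\|^\gamma.
\]
The unique minimizer is $z^*$, with $f^*=1$ and $\alpha=\beta=(0,0,1)$. Thus $\kappa=1$ and $R(\varepsilon)\asymp\varepsilon^{1/\gamma}$. Theorem \ref{order} gives $\Delta_\rho\asymp\rho^{-\gamma/(3\gamma-2)}$, so every exponent in $(1/3,1/2]$ occurs.

For $\gamma=2$ and $x=-v=(\cos\phi,\sin\phi)$, we have
\[
f(z)-f^*=2-2\cos\phi,\qquad \dist^2(a^*,\R a(z))=\tfrac15(2-2\cos\phi)(8+2\cos\phi).
\]
Hence $\omega=\inf_\phi10/(8+2\cos\phi)=1$. By Theorem \ref{exact},
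\[
\Delta_\rho=\frac{1+o(1)}{2\sqrt\rho},
\]
and the optimal complementarity multiplier is $(1+o(1))\sqrt\rho$. Here the objective is a strongly convex quadratic and $G,H$ are affine. Theorems \ref{split}, \ref{barrier} and \ref{attain} apply as well.
\end{ex}

\begin{ex}\rm
Let $f(z)=\frac14\|x+v-(0,2)\|^2+\frac14\|x-v\|^2$. Every feasible point is optimal, and again $\kappa=1$ at $z^*$. Theorem \ref{order} with $\nu=0$ gives $\Delta_\rho\asymp\rho^{-1/3}$.
\end{ex}

\begin{remark}\rm
We have not used Theorem 3.4 of \cite{Liang}, which asserts K-stationarity of feasible limit points under a weak Robinson condition. It cannot be invoked to exclude $\kappa>0$, because it needs a further hypothesis. In Example \ref{ex1} that condition holds, and the safeguarded method with global minimization converges to $z^*$ by the standard argument \cite{BM}, but $z^*$ is not K-stationary.
\end{remark}

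\section{Conclusions}

We have determined the duality gap of the augmented Lagrangian that penalizes both the cone constraints and the orthogonality constraint of an SOCMPCC. When $\kappa>0$, orthogonality can only be enforced by a large multiplier, while the penalized cone constraints limit that multiplier to $O(\sqrt\rho)$. Under quadratic growth, these two effects produce the gap $\kappa/(2\sqrt{\omega\rho})$ to leading order. They also limit the accuracy of the ALM to order $\rho_k^{-1/2}$, which a quadratic penalty schedule attains.

Theorem \ref{attain} assumes that the subproblems are solved globally, and we have not proved a version for inexact local solvers. The exact order of the gap when $\kappa=0$ but the minimizer is not K-stationary also remains to be found.

\end{document}
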